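\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{The number of shifted determinants needed to bound the $j$th smallest singular value}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how many exact values of $\det(xI_n-A^HA)$ are needed, together with $\|A\|_F$, to bound the $j$th smallest or $j$th largest singular value of an $n\times n$ matrix within $\varepsilon\|A\|_F$, where $j\leqslant (n+1)/2$. The shifts $x$ may be chosen adaptively, and only determinants are counted. For large $j$ and $\varepsilon\leqslant n^{-5}$, we find this number up to factors polynomial in $\log(n/\varepsilon)$. With real shifts it is $j^{2/3}$ for deterministic methods and $j^{1/2}$ for randomized methods. With complex shifts, $O(\log n\log(1/\varepsilon))$ determinants suffice for every $j$.
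\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $A$ be a nonsingular complex matrix of order $n\geqslant2$, with conjugate transpose $A^H$ and singular values $\sigma_1\geqslant\cdots\geqslant\sigma_n>0$. The numbers $\sigma_\nu^2$ add up to the squared Frobenius norm $\|A\|_F^2$, and they are the zeros of
\[
p(x)=\det(xI_n-A^HA).
\]
We call $p(x)$ the determinant at the shift $x$. Several estimates of $\sigma_n$ use only $\|A\|_F$ and the shift $0$. Yu and Gu \cite{YG} proved that
\[
\sigma_n\geqslant l:=|\det A|\left(\frac{n-1}{\|A\|_F^2}\right)^{(n-1)/2}.
\]
Zou \cite{Zou} replaced the denominator by $\|A\|_F^2-l^2$ to get a larger bound $l_0$, and Lin and Xie \cite{LX} sharpened this again. Xu \cite{Xu} brought in a second shift, chosen after the first determinant is known:
\[
\sigma_n^2\geqslant l_0^2+|p(l_0^2)|\left(\frac{n-1}{\|A\|_F^2-nl_0^2}\right)^{n-1}.
\]

This leads to the question of what further shifts can tell us. At the two ends of the spectrum, few are needed. Louis and Vempala \cite{LV} find an extreme zero of a polynomial with $n$ zeros in $[0,1]$, within $\varepsilon$, from $O(\log n\log(1/\varepsilon))$ real evaluations. Anari, Oveis Gharan, Saberi and Srivastava \cite{AOSS} give nearly matching upper and lower bounds for the largest zero when the data are the leading coefficients.

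For the other singular values there is a new difficulty: the sign of $p(x)$ gives only the parity of the number of zeros below $x$. Complex evaluations give access to the argument principle, as in the work of Delves and Lyness \cite{DL} and Pan \cite{Pan}. With real shifts, interpolation takes about $n$ determinants, and removing $j$ zeros one after another takes at least $j$. We know of no earlier method with real shifts that reaches the $j$th zero to high accuracy at a cost sublinear in $j$, and of no lower bound that grows with $j$.

In this paper, we answer the question up to logarithmic factors. Let $1\leqslant j\leqslant(n+1)/2$, and let $\sigma$ be either $\sigma_{n-j+1}$ or $\sigma_j$. A \emph{method} is given $n,j,\varepsilon$ and $\|A\|_F$. It chooses shifts one after another, by arbitrary measurable rules, and receives the exact determinants. It \emph{succeeds} if it returns a number $\ell$ with
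\[
\ell\leqslant\sigma\leqslant\ell+\varepsilon\|A\|_F .
\]
Its \emph{cost} is the number of determinants for the worst $A$, in expectation if the method is randomized. With $L=\log(1/\varepsilon)$, we prove the following bounds on the cost, up to absolute constants. The lower bounds require large $j$ and $\varepsilon\leqslant n^{-5}$.
\[
\begin{array}{l|l|l}
\text{method}&\text{upper bound}&\text{lower bound}\\ \hline
\text{real shifts, deterministic}&(j^{2/3}+\log^2n)L&(j/\log j)^{2/3}\\
\text{real shifts, randomized}&(\sqrt{j\log n}+\log n)L&\sqrt j/\log j\\
\text{complex shifts, deterministic}&L\log n&
\end{array}
\]
Our randomized method never returns a wrong bound, while the corresponding lower bound allows a failure probability of $1/3$.

These results concern the information contained in determinants. Other arithmetic is not counted, and we make no claim of numerical stability. The lower bounds do not apply to algorithms that inspect the entries of $A$ or the pivots of a factorization.

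\section{Main results}
All implied constants are absolute. We begin with the upper bounds. Scale $A$ so that $\|A\|_F=1$, and let $\lambda_1\leqslant\cdots\leqslant\lambda_n$ be the zeros of $p$. Call a monic polynomial of degree $n$ with all zeros in $[0,1]$ \emph{consistent} if it takes the values obtained so far. A quantity is \emph{known within $\delta$} if its values for any two consistent polynomials differ by at most $\delta$. Whether this holds depends only on the values obtained.

Given numbers $a$ and $\tau>0$, we use the coordinate $u=(x-a)/\tau$ and put
\[
u_\nu=\frac{\lambda_\nu-a}{\tau},\qquad m(z)=\sum_{\nu=1}^n\frac1{u_\nu-z},\qquad J=\{t+i:\ -10\leqslant t\leqslant10\}.
\]
The first lemma shows that real shifts inside the spectrum can replace complex ones. Finite differences are used as in \cite{LV}. The device of removing nearby points by exact zeros and the others by a Chebyshev polynomial comes from approximation on the integers \cite{KLS}.

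\begin{lem}\label{lem1}
Let $B\geqslant\log (8n)$.
\begin{enumerate}
\item[(i)] With $O(B)$ complex shifts, $m$ becomes known within $e^{-B}$ on $J$.
\item[(ii)] Let $\xi\in[-2,-1]$ differ from all $u_\nu$, let $0<\gamma\leqslant1/2$ and let $M\geqslant0$. One can choose $O(M+B/\gamma)$ real shifts with the following property. If $[\xi-\gamma,\xi+\gamma]$ contains at most $M$ of the $u_\nu$, then $m$ becomes known within $e^{-B}$ on $J$.
\end{enumerate}
\end{lem}

\begin{proof}
In case (i) put $\xi=2i$. Evaluate $p$ at $x=a+\tau\xi$. Every zero of a consistent polynomial is at distance at least $|p(x)|/(1+|x|)^{n-1}>0$ from $x$. So the derivatives of $\log p$ have known bounds in a known neighbourhood of $x$. By finite differences, $d$ further shifts close enough to $x$ make the sums
\[
\sum_\nu(u_\nu-\xi)^{-s},\qquad 1\leqslant s\leqslant d,
\]
known within any error prescribed in advance.

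Let $\rho(u)$ be a polynomial of degree at most $d$ in $1/(u-\xi)$ such that
\begin{equation}\label{big}
|\rho(z)|\geqslant4(n+1)e^B\qquad(z\in J).
\end{equation}
For $z\in J$ we have
\begin{equation}\label{split}
m(z)=\sum_\nu\frac{1-\rho(u_\nu)/\rho(z)}{u_\nu-z}+\frac1{\rho(z)}\sum_\nu\frac{\rho(u_\nu)}{u_\nu-z}.
\end{equation}
The function $(1-\rho(u)/\rho(z))/(u-z)$ is again a polynomial of degree at most $d$ in $1/(u-\xi)$, and its coefficients are bounded in terms of those of $\rho$. Given a bound on the coefficients of $\rho$, we can therefore place the shifts so that the first sum in (\ref{split}) is known within $e^{-B}/2$ and $\sum\rho(u_\nu)$ is known within $1$.

It remains to find $\rho$ with $\sum|\rho(u_\nu)|\leqslant n+1$ for every consistent polynomial. The last term of (\ref{split}) then has modulus at most $e^{-B}/4$, and the lemma follows.

In case (i) take $\rho(u)=((u+2i)/(u-2i))^d$. Its modulus is $1$ on the real line and at least $(109/101)^{d/2}$ on $J$. So $d=O(B)$ suffices.

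In case (ii) let $v_\nu$ denote the values of $u_\nu$ for the true polynomial, let $T_K$ be the Chebyshev polynomial, and take $\rho=r^2$, where
\[
r(u)=T_K\left(\frac{\gamma}{u-\xi}\right)\prod_{|v_\nu-\xi|\leqslant\gamma}\left(1-\frac{(v_\nu-\xi)^2}{(u-\xi)^2}\right).
\]
The degree of $\rho$ is at most $2K+4M$, and its coefficients are bounded in terms of $K$ and $M$. So the shifts can be placed without knowing $\rho$. We have $|r(v_\nu)|\leqslant1$ for all $\nu$. Since $\rho\geqslant0$ on the real line and $\sum\rho(u_\nu)$ is known within $1$, every consistent polynomial has $\sum|\rho(u_\nu)|\leqslant n+1$.

For $z\in J$ we have $1\leqslant|z-\xi|^2\leqslant145$. Write $\gamma/(z-\xi)=\cos\vartheta$. Then $\sinh|\im\vartheta|\geqslant\gamma/145$, so $|\im\vartheta|\geqslant\gamma/150$ and
\[
|r(z)|\geqslant\sinh(K\gamma/150)\,(1-\gamma^2)^M\geqslant\sinh(K\gamma/150)\,e^{-\gamma M}.
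\]
Thus (\ref{big}) holds for some $K=O(M+B/\gamma)$.
\end{proof}

\begin{lem}\label{lem2}
Let $B\geqslant 4\log(8n)$, and let $\psi$ be an entire function, real on the real line, with
\begin{equation}\label{strip}
|\psi(t+is)|\leqslant e^{B(50-t^2)}\qquad(t\in\mathbb R,\ -1\leqslant s\leqslant1).
\end{equation}
If $m$ is known within $e^{-60B}$ on $J$, then $\sum\psi(u_\nu)$ is known within $e^{-B}$.
\end{lem}

\begin{proof}
Cauchy's formula in the strip gives
\[
\sum_\nu\psi(u_\nu)=\frac1\pi\im\int_{-\infty}^{\infty}\psi(t+i)\,m(t+i)\,dt .
\]
Since $|m(t+i)|\leqslant n$, the integrals for two consistent polynomials differ by at most $20e^{-10B}+2ne^{-50B}\leqslant e^{-B}$.
\end{proof}

\begin{thm}\label{thm1}
Let $0<\varepsilon\leqslant1/2$ and $L=\log(1/\varepsilon)$. There are methods of the following kinds, none of which ever returns a wrong bound:
\begin{enumerate}
\item[(a)] deterministic, with complex shifts and cost $O(L\log n)$;
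\item[(b)] randomized, with real shifts and cost $O((\sqrt{j\log n}+\log n)L)$;
\item[(c)] deterministic, with real shifts and cost $O((j^{2/3}+\log^2n)L)$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $n$ values determine $p$, we may assume $L<n$. It is enough to find a subinterval of $[0,1]$ of length at most $\varepsilon^2$ that contains $\sigma^2$, and to return the square root of its left endpoint. Replacing $x$ by $1-x$ if necessary, we look for $\lambda_j$.

We work in stages. At the start of a stage, $\lambda_j\in[a,a+\tau]$ for every consistent polynomial. In particular, fewer than $j$ of the $u_\nu$ are negative. At first $a=0$ and $\tau=1$. Fix $B\geqslant4\log(8n)$, and suppose that in each stage we achieve the following:
\begin{equation}\label{goal}
m\text{ is known within }e^{-60B}\text{ on }J.
\end{equation}
We show that the interval $0\leqslant u\leqslant1$ can then be replaced by $[b,b+3/4]$ with $b\in\{0,1/4\}$. Hence $\lceil7L\rceil\leqslant7n+1$ stages suffice.

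Let
\[
\Phi(z)=2\sqrt{B/\pi}\int_0^\infty e^{-4B(z+t)^2}dt,\qquad F=\sum_\nu\Phi(u_\nu-\tfrac12).
\]
Then $\Phi(z)+\Phi(-z)=1$, and $|\Phi(t+is)|\leqslant\frac12e^{4B(s^2-t^2)}$ for $t\geqslant0$. In the current coordinate, the sum $F$ of the previous stage is $\sum\Phi(\kappa(u_\nu))$ with $\kappa(u)=\frac34u+b-\frac12$. In the first stage take $\kappa(u)=u+\frac12$ instead; that sum lies in $[0,ne^{-B}]$.

The function $\psi(u)=\Phi(u-\frac12)-\Phi(\kappa(u))$ satisfies (\ref{strip}). Indeed, for $|t|\leqslant1$ its modulus is at most $1+e^{4B}$. For $|t|\geqslant1$, both $t-\frac12$ and $\kappa(t)$ have the sign of $t$ and modulus at least $\frac34|t|-\frac12$, which gives $|\psi(t+is)|\leqslant e^{B(5-t^2)}$. By Lemma \ref{lem2}, summed over the stages so far, $F$ is known within $(8n+1)e^{-B}\leqslant1/2$.

Since $\Phi(1/4)\leqslant1/(16n)$,
\[
u_j\leqslant\tfrac14\ \Longrightarrow\ F\geqslant j-\tfrac1{16},\qquad
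u_j\geqslant\tfrac34\ \Longrightarrow\ F\leqslant j-\tfrac{15}{16}.
\]
So one of these two cases occurs for no consistent polynomial, and we can shorten the interval. It remains to achieve (\ref{goal}).

(a) Take $B=4\log(8n)$ and use Lemma \ref{lem1}(i) with $60B$ in place of $B$.

(b) Take $B=4\log(8n)$, $\gamma=\min\{1/2,\sqrt{B/j}\}$ and $M=4\gamma j$. Choose $\xi$ uniformly in $[-2,-1]$. Almost surely it is not a zero, and the expected number of $u_\nu$ within $\gamma$ of it is at most $2\gamma j$. So Lemma \ref{lem1}(ii) gives (\ref{goal}) with probability at least $1/2$. Repeat until (\ref{goal}) holds. The expected cost of a stage is $O(\gamma j+B/\gamma)=O(\sqrt{jB}+B)$.

(c) Take $B=\max\{4\log(8n),j^{1/3}\}$, $\gamma=1/B$ and $M=8\pi j/B+8$. We arrange that each stage starts with a point $\xi_0\in[-2,-1]$ that has at most $M$ of the $u_\nu$ within distance $2\gamma$. In the first stage any point will do. By trying at most $M+1$ points of $[-2,-1]$ within $\gamma$ of $\xi_0$, we find a point $\xi$ that is not a zero. Lemma \ref{lem1}(ii) then gives (\ref{goal}) at cost $O(j/B+B^2)=O(j^{2/3}+\log^2n)$.

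To find the point for the next stage, consider
\[
\psi_c(u)=\left(\frac{\sin (B(u-c))}{B(u-c)}\right)^2e^{-2B(u-c)^2},\qquad -\tfrac54\leqslant c\leqslant-\tfrac34 .
\]
These functions satisfy (\ref{strip}), because $|\psi_c(t+is)|\leqslant e^{4B-2B(t-c)^2}$. Fix one consistent polynomial. In the average of $\sum\psi_c(u_\nu)$ over $c$, each negative $u_\nu$ contributes at most $2\pi/B$, and the others together contribute at most $ne^{-B}\leqslant1$. Choose $c$ for which the sum is at most $2\pi j/B+1$. By Lemma \ref{lem2}, it is at most $2\pi j/B+2$ for every consistent polynomial.

Since $\psi_c(u)\geqslant1/4$ for $|u-c|\leqslant3\gamma/2$, this interval contains at most $M$ of the $u_\nu$. In the next coordinate it has radius $2\gamma$ and centre $\frac43(c-b)\in[-2,-1]$, as required.
\end{proof}

For the lower bounds we pass to the unit circle, using the classical construction of self-inversive polynomials. Let $j\geqslant4$ and $N=2\lfloor j/4\rfloor$. Let $E$ be a polynomial of degree less than $N$ with $E(1)=1$ and no zeros in the open unit disc. Put
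\[
P(\zeta)=E(\zeta)+\zeta^N\overline{E(1/\bar\zeta)} .
\]
Then $P=E(1+\Theta)$, where $\Theta$ is a finite Blaschke product with $\Theta(0)=0$ and $\Theta(1)=1$. So $P$ has no zeros inside the circle, and by symmetry it has none outside. Write its zeros as $e^{i\phi_\nu}$ with $0<\phi_1\leqslant\cdots\leqslant\phi_N<2\pi$.

Take the branch of $\log E$ in the disc with $\log E(1)=0$, and put
\[
\alpha(\phi)=\im\log E(e^{i\phi}),\qquad\Psi(\phi)=\frac N2(\phi-\pi)+\frac\pi2-\alpha(\phi).
\]
Let $\phi\in(0,2\pi)$ differ from all $\phi_\nu$. Adding the arguments of the linear factors of $P$ gives
\[
\im\log P(e^{i\phi})=N\phi/2-\pi\,\#\{\nu:\phi_\nu<\phi\}.
\]
This differs from $\alpha(\phi)$ by at most $\pi/2$, since $\re(1+\Theta)\geqslant0$. Hence, apart from finitely many points,
\begin{equation}\label{sign}
\Psi(\phi)\leqslant0\ \text{ for }\phi<\phi_{N/2},\qquad\Psi(\phi)\geqslant0\ \text{ for }\phi>\phi_{N/2}.
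\end{equation}

Call such an $E$ \emph{admissible} if $\phi_1\geqslant N^{-2}$ and $\phi_N\leqslant2\pi-N^{-2}$. On the circle $|P|=2|E|\,|\cos(N\phi/2-\alpha)|$. So $E$ is admissible if
\begin{equation}\label{adm}
E(e^{i\phi})\neq0\ \text{ and }\ |\alpha(\phi)|\leqslant1\qquad(|\phi|\leqslant N^{-2}).
\end{equation}

\begin{lem}\label{lem3}
Let $\varepsilon\leqslant n^{-5}$. A method with real shifts and cost $k$ gives a procedure of cost at most $2k$ that evaluates an unknown admissible $E$ on the unit circle and returns a number $y$ with $|y-\phi_{N/2}|\leqslant N^{-2}$. The procedure keeps the guaranteed success probability of the method, and it is deterministic if the method is.
\end{lem}

\begin{proof}
Let $\delta=N^{-2}/4$ and $\mu_\nu=2-\delta\cot(\phi_\nu/2)\in[3/2,5/2]$. Comparing zeros and leading coefficients, we get
\[
q(x):=\prod_{\nu=1}^N(x-\mu_\nu)=\tfrac12(x-2+i\delta)^NP\left(\frac{x-2-i\delta}{x-2+i\delta}\right).
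\]
So for real $x$, one value of $E$ on the circle gives $q(x)$. Run the method on a diagonal matrix $A$ with
\[
p(x)=(x-1)^{j-N/2}\,q(x)\,q(6-x)\,(x-5)^{n-j-3N/2}.
\]
Then $\sigma_{n-j+1}^2=\mu_{N/2}$. If the target is $\sigma_j$, exchange the two exponents, so that $\sigma_j^2=6-\mu_{N/2}$.

The number $\|A\|_F^2\leqslant5n$ does not depend on $E$, and each determinant takes two values of $E$. A successful run gives $\mu_{N/2}$ within $10\varepsilon\sqrt n$. Since $d\mu/d\phi\geqslant\delta/2$ and $N\leqslant n/3$, it gives $\phi_{N/2}$ within $80N^2\varepsilon\sqrt n\leqslant N^{-2}$.
\end{proof}

The value $E(\zeta)$ reveals $\log E(\zeta)$ only modulo $2\pi i$. The next lemma lets us change the branch at some points and keep it at the others.

\begin{lem}\label{lem4}
Let $k$ be large, $w=10^{-4}/(k\log k)$ and $r=1+4w$. Let $\zeta_1=1,\zeta_2,\dots,\zeta_k$ lie on the unit circle. There is a function $\chi$, analytic and of modulus $O(\log k)$ on $|\zeta|\leqslant r$, such that all $\chi(\zeta_t)$ lie in $\{0,1\}$, $\chi(1)=1$, and $\chi(\zeta_t)=0$ whenever $|\zeta_t-1|\geqslant1$.
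\end{lem}

\begin{proof}
For $s\in[1/4,1/2]$ let $d_t=\big||\zeta_t-1|-s\big|$. The values of $s$ for which all $d_t\geqslant1/(16k)$ form a set of measure at least $1/8$. The integral of $\sum1/d_t$ over this set is at most $2k\log(32k)$. So we can fix $s$ with $\sum1/d_t\leqslant16k\log(32k)$.

Let $\Gamma$ be the circle $|z-1|=s$, and put
\[
W(\zeta)=\prod_{t=1}^k\frac{\zeta-\zeta_t}{\zeta-r^2\zeta_t},\qquad
\chi(\zeta)=\frac1{2\pi i}\oint_\Gamma\frac{1-W(\zeta)/W(z)}{z-\zeta}\,dz .
\]
The function $\chi$ is rational, with poles only at the points $r^2\zeta_t$. Its value at $\zeta_t$ is the winding number of $\Gamma$ about $\zeta_t$.

We have $|W|\leqslant1$ on $|\zeta|\leqslant r$. Within distance $w$ of $\Gamma$,
\[
\sum_t\frac{r^2-1}{|\zeta-\zeta_t|}\leqslant18w\sum_t\frac1{d_t}\leqslant\frac1{20},
\]
so $1/2\leqslant|W|\leqslant2$ there. By Schwarz's lemma, the integrand has modulus at most $5\min\{1/w,1/|z-\zeta|\}$ for $|\zeta|\leqslant r$. Hence $|\chi(\zeta)|=O(\log(1/w))$.
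\end{proof}

\begin{thm}\label{thm2}
There are absolute constants $c>0$ and $j_0$ with the following property. Let $j_0\leqslant j\leqslant(n+1)/2$ and $\varepsilon\leqslant n^{-5}$. Every randomized method with real shifts that succeeds on each $A$ with probability at least $2/3$ has cost at least $c\sqrt j/\log j$.
\end{thm}

\begin{proof}
Let $k=\lfloor c_1\sqrt N/\log N\rfloor$ with a small constant $c_1$. Suppose that the cost is at most $(k-2)/6$. Apply Lemma \ref{lem3} and stop the procedure after $k-2$ evaluations. By Markov's inequality, it still succeeds with probability at least $1/3$ on each admissible $E$.

We may assume that it evaluates at exactly $k$ distinct points $\zeta_1=1,\zeta_2,\dots,\zeta_k$, one of which is $e^{iy}$, and that its rules are defined for arbitrary answers. We give a random $E$ that is admissible with probability $1-o(1)$ as $j\to\infty$, and on which the procedure succeeds with probability $o(1)$.

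\emph{The random polynomial.} Take $w,r$ from Lemma \ref{lem4}, and let
\[
g(\zeta)=s\sum_{\nu\geqslant0}X_\nu(\zeta/r)^\nu,\qquad Z(\zeta)=k^{-k}\sum_{\nu=0}^{k-1}Y_\nu\zeta^\nu,\qquad s=\log^2k,
\]
where the $X_\nu,Y_\nu$ are independent standard complex Gaussian variables. On $|\zeta|=1+3w$ the mean of $|g|^4$ is $O(s^4/w^2)$. By subharmonicity, the maximum of $|g|^4$ on $|\zeta|\leqslant1+2w$ has mean $O(s^4/w^3)=o(k^4)$. So with probability $1-o(1)$,
\begin{equation}\label{good}
|g|\leqslant k\quad\text{and}\quad|Z|\leqslant k^{2-k}\qquad\text{on }|\zeta|\leqslant1+2w .
\end{equation}

Let $G$ be the Taylor polynomial of $e^g$ of degree $N-1$, let $\Delta=e^g-G$, and put
\[
E=\frac{G+Z}{G(1)+Z(1)}.
\]
If $c_1$ is small enough, the bound on $g$ in (\ref{good}) and Cauchy's estimates give
\begin{equation}\label{tail}
|\Delta|\leqslant 2w^{-1}e^{k-Nw/2}\leqslant k^{-10k}\qquad\text{on }|\zeta|\leqslant1+w .
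\end{equation}
Under (\ref{good}), therefore, $E$ has no zeros in this disc and $\log E=g-g(1)+o(1)$ there. Thus $|\alpha|\leqslant3k$ and $|\alpha'|\leqslant3k/w\leqslant N$, and $E$ is admissible by (\ref{adm}). By (\ref{sign}), $\Psi(\phi_{N/2})=0$. So success implies
\begin{equation}\label{event}
|y-\pi|\leqslant1,\qquad\left|\im\big(g(e^{iy})-g(1)\big)-\frac N2(y-\pi)-\frac\pi2\right|\leqslant1 .
\end{equation}

\emph{Removing the truncation.} Regard the procedure as receiving the values of $G+Z$. We claim that giving it the values of $e^g+Z$ instead changes the probability of (\ref{event}) by $o(1)$. Fix its random choices and a function $g$ that obeys (\ref{good}).

For any $k$ distinct points $\zeta_t$ on the unit circle, let $\Delta_*$ be the polynomial of degree less than $k$ that interpolates $\Delta$ at them. Hermite's integral formula on $|\zeta|=1+w$, together with (\ref{tail}), gives
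\[
|\Delta_*|\leqslant 2w^{-1}\big(1+(2/w)^k\big)k^{-10k}\leqslant k^{-5k}
\]
on the unit circle. So the coefficient vector of $\Delta_*$ has length at most $k^{-5k}$. Let $C$ be the lower triangular Cholesky factor of the covariance matrix of $(Z(\zeta_t))_t$. It follows that the vector $C^{-1}(\Delta(\zeta_t))_t$ has length at most $k^{-4k}$.

Given the earlier answers, the $t$th answer is Gaussian in both experiments, with the same variance. The difference of the means, divided by the standard deviation, is the $t$th entry of this vector. By the chain rule, the relative entropy of the two sequences of answers is at most $k^{-8k}$. Pinsker's inequality proves the claim.

\emph{The branch stays hidden.} Now fix $Z$ and the random choices, and let $g$ be random. Put $\mathbf v=(g(\zeta_t))_t$. The answers are equivalent to $\mathbf v$ modulo $2\pi i\mathbb Z^k$, and they determine $y$ and all the points $\zeta_t$.

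The density of $\mathbf v$ is the product of the successive conditional Gaussian densities. So it is $\exp(-\|\mathbf v\|_*^2/s^2)$ times a factor that depends only on the points. Here $\|\mathbf v\|_*$ is the Hilbert norm given by the least value of $(\sum|a_\nu|^2)^{1/2}$ among the functions $\sum a_\nu(\zeta/r)^\nu$ that take the values $\mathbf v$ at these points. Given the answers, $\mathbf v$ is therefore distributed on a coset of $2\pi i\mathbb Z^k$ with weights $\exp(-\|\mathbf v\|_*^2/s^2)$.

Suppose that $|y-\pi|\leqslant1$. Take $\chi$ from Lemma \ref{lem4} and put $\mathbf x=(\chi(\zeta_t))_t$, so that $\|\mathbf x\|_*=O(\log k)$. Split the coset into lines $\{\mathbf v_0+2\pi i h\mathbf x:h\in\mathbb Z\}$. On each line the weights are proportional to $e^{-\kappa(h-h_0)^2}$ for some real $h_0$, where
\[
\kappa=4\pi^2\|\mathbf x\|_*^2/s^2=o(1).
\]
Hence each point has a fraction $O(\sqrt\kappa)$ of the weight of its line. Along a line, $\im(g(e^{iy})-g(1))$ changes in steps of $2\pi$, so at most one point satisfies (\ref{event}). Thus (\ref{event}) has probability $o(1)$, a contradiction for large $j$.
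\end{proof}

Against a deterministic method, we can place a zero at almost every shift that it chooses. We do this everywhere outside a slowly growing neighbourhood of $\zeta=1$. The main point is to use only $O(\sqrt k\log k)$ zeros for each of $k$ answers.

\begin{thm}\label{thm3}
There are absolute constants $c>0$ and $j_0$ with the following property. Let $j_0\leqslant j\leqslant(n+1)/2$ and $\varepsilon\leqslant n^{-5}$. Every deterministic method with real shifts that succeeds on each $A$ has cost at least $c(j/\log j)^{2/3}$.
\end{thm}

\begin{proof}
By Lemma \ref{lem3}, it suffices to defeat a deterministic procedure that makes $k=\lfloor c_1(N/\log N)^{2/3}\rfloor$ evaluations, where $c_1$ is small and $N$ is large. Put $T=300k$, $v=\lceil\sqrt T\,\rceil$ and
\[
D_t=\left\{\zeta\in\mathbb C:\ |\zeta-1|<\frac14+\frac t{4T}\right\}\qquad(0\leqslant t\leqslant T).
\]
We proceed in steps $t=1,\dots,T$. At step $t$, call a point $z$ of the unit circle \emph{near} if $z\in D_{t-1/2}$, and \emph{far} otherwise. Put
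\[
d=\dist(z,\partial D_{t-1/2})+\frac1{16T}\leqslant2 .
\]
The disc $|\zeta-z|<d$ lies in $D_t$ if $z$ is near. It misses $\overline{D_{t-3/4}}$ if $z$ is far.

\emph{Spare factors.} Let $\eta\leqslant1/100$. Say that $a=(1+w)\omega$, where $|\omega|=1$, is \emph{$\eta$-adapted} to $z$ if $\eta d/2<w\leqslant\eta d$ and $|z-\omega|\leqslant w/30$. Then $w\leqslant|z-a|\leqslant2w$. With $a$ we associate the Blaschke factor
\[
\theta(\zeta)=\frac{(1+w)\zeta-\omega}{\zeta-a}
=1+\frac{w(\zeta+\omega)}{\zeta-a}=-1+\frac{(2+w)(\zeta-\omega)}{\zeta-a}.
\]
These formulas give
\begin{equation}\label{theta}
|\theta(z)+1|\leqslant\tfrac1{10},\qquad|\theta(\zeta)-1|\leqslant8\eta\quad\text{for }|\zeta-z|\geqslant d .
\end{equation}

For each step there is a list of $O(\eta^{-1}\log T)$ points that contains an $\eta$-adapted point for every $z$. Indeed, the $z$ with $2^{-\nu}\leqslant d<2^{1-\nu}$ lie in two arcs of length $O(2^{-\nu})$. For these we take $w=\eta2^{-\nu}$ and a net of points $\omega$. Only $O(\log T)$ values of $\nu$ occur.

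We use a \emph{coarse} list with $\eta=1/100$ and a \emph{fine} list with $\eta=\eta_0/v$, where $\eta_0\leqslant1/100$ is an absolute constant fixed below. Let $Q_t$ be the product of $(\zeta-a)^{2v}$ over the coarse list and $(\zeta-a)^2$ over the fine list of step $t$. Let $E_0$ be the multiple of $Q_1\cdots Q_T$ with $E_0(1)=1$. Its degree is $O(Tv\log T)$, which is at most $N/100$ if $c_1$ is small. Its zeros lie at distance at least $\eta_0/(32Tv)$ outside the circle, and $Tv=o(N)$. So its argument $\alpha_0$ satisfies
\begin{equation}\label{alpha0}
|\alpha_0|\leqslant\pi N/100,\qquad|\alpha_0'|=o(N^2).
\end{equation}

\emph{The induction hypothesis.} After step $t$ we have a polynomial $E_t$ that agrees with all answers so far, has no zeros in the open unit disc, and has degree at most $\deg E_0$. It is divisible by $U_tQ_{t+1}\cdots Q_T$, where $U_t$ is a monic polynomial whose zeros lie in $D_t$ and outside the closed unit disc. We also have a polynomial $V_t$ that vanishes at all near points used so far, such that $S_t=V_t/U_t$ satisfies
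\begin{equation}\label{inv}
\begin{aligned}
|S_t|&\leqslant e^{t/T}&&\text{on the closed unit disc},\\
|S_t|&\geqslant e^{-t/T}&&\text{on the unit circle outside }D_t,\\
\big|\log|S_t|\big|&\leqslant tv/T&&\text{on }\mathbb C\setminus D_t .
\end{aligned}
\end{equation}
At the start $U_0=V_0=1$. In step $1$ we use the near point $z=1$, so that $E_t(1)=1$ from then on. Steps $2,\dots,k+1$ answer the procedure.

\emph{A near point $z$.} Answer $E_{t-1}(z)$ and put $E_t=E_{t-1}$. Take an adapted point $a$ of the fine list, with its factor $\theta$, and put
\[
\varphi=\theta+\frac{(1-\theta)^2}{|1-\theta(z)|^2},\qquad S_t=S_{t-1}\varphi,\qquad U_t=(\zeta-a)^2U_{t-1}.
\]
On the unit circle,
\[
\varphi=\theta\left(1-\frac{|1-\theta|^2}{|1-\theta(z)|^2}\right).
\]
Since $|1-\theta(z)|^2\geqslant2$, we get $\varphi(z)=0$ and $|\varphi|\leqslant1$ on the closed disc. By (\ref{theta}), outside $D_t$ we have $|\log|\varphi||\leqslant1/v\leqslant v/T$. On the circle outside $D_t$ we have $|\varphi|\geqslant1-(8\eta_0/v)^2\geqslant e^{-1/T}$. So (\ref{inv}) is preserved.

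\emph{A far point $z$.} Take the factor $\theta$ of an adapted point of the coarse list, and put
\[
\beta=\frac{1+\theta/\theta(z)}2,\qquad h=\beta^{2v}\,\frac{S_{t-1}}{S_{t-1}(z)} .
\]
Then $h(z)=1$, and $|h|\leqslant e^2$ on the closed unit disc. By (\ref{theta}), $|\beta|\leqslant1/10$ for $|\zeta-z|\geqslant d$.

The function $\beta$ is bounded by an absolute constant on $|\zeta-z|\leqslant d/400$, and $\log|S_{t-1}|$ is harmonic and bounded by $v$ on $|\zeta-z|<d$. So on $|\zeta-z|\leqslant d/v$ we have $\beta=1+O(1/v)$ and $S_{t-1}/S_{t-1}(z)=O(1)$, and hence $h=O(1)$. Using Schwarz's lemma in this small disc and $|h|\leqslant e^2$ elsewhere, we get
\begin{equation}\label{lip}
|h(\zeta)-1|\leqslant C_0\,\frac vd\,|\zeta-z|\qquad(|\zeta|\leqslant1).
\end{equation}
The constant $C_0$ does not depend on $\eta_0$, and we fix $\eta_0\leqslant1/(4C_0)$.

Now put $E_t=E_{t-1}R$, where $R$ is one of
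\begin{equation}\label{moves}
1-\frac{z-a}{\zeta-a}\,h,\qquad1+\frac i{20}\,h,\qquad1-\frac i{20}\,h,
\end{equation}
and $a$ is an adapted point of the fine list. To answer the procedure we use the first choice and answer $0$. The other two are needed at the end, and they have no zeros in the closed unit disc.

The first choice equals
\[
\frac{\zeta-z}{\zeta-a}\left(1-(z-a)\frac{h(\zeta)-1}{\zeta-z}\right).
\]
By (\ref{lip}), the bracket is within $1/2$ of $1$ on the closed unit disc. So $z$ is the only zero of $R$ there, and this choice changes $\alpha$ by at most $2\pi+\pi/3<8$.

In all three cases $R$ is bounded at infinity, its denominator divides $U_{t-1}Q_t$, and $R=1$ at the near points used earlier. Thus $E_t$ is a polynomial of no larger degree, and it keeps all earlier answers, including the zeros.

We still have to define $U_t$ and $V_t$. Write $R=1+fS_{t-1}$. On $\overline{D_{t-3/4}}$ the function $f$ is analytic and $|f|\leqslant e\cdot100^{-v}\leqslant e^{-3v}$. By (\ref{inv}),
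\begin{equation}\label{close}
|R-1|\leqslant e^{-2v}
\end{equation}
on the annulus $\overline{D_{t-3/4}}\setminus D_{t-1}$, and also on the part of $\overline{D_{t-3/4}}$ in the closed unit disc. By Rouch\'e's theorem, $U_{t-1}R$ has exactly $\deg U_{t-1}$ zeros in $\overline{D_{t-3/4}}$. They lie in $D_{t-1}$ and outside the closed unit disc. Let $U_t$ be the monic polynomial with these zeros, and let $V_t=V_{t-1}$. Then $U_tQ_{t+1}\cdots Q_T$ divides $E_t$.

On $\overline{D_{t-3/4}}$ we have $R=(U_t/U_{t-1})e^{\psi}$ with $\psi$ analytic. For a suitable branch of $\psi$,
\[
\log R=\log(U_t/U_{t-1})+\psi
\]
is the Laurent decomposition of $\log R$ on the annulus, with the first term vanishing at infinity. By (\ref{close}) and Cauchy's formula, both terms are $O(Te^{-2v})$ on $\partial D_{t-7/8}$. The maximum principle extends this bound to the outside of that circle for the first term, and to the inside for $\psi$. Using (\ref{close}) again, we obtain
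\[
\big|\log|U_t/U_{t-1}|\big|\leqslant1/T
\]
outside $D_t$ and on the closed unit disc. So (\ref{inv}) is preserved.

\emph{The output is wrong.} By (\ref{alpha0}) and (\ref{close}), every $E_t$ satisfies (\ref{adm}) and is admissible. Write $\Psi_t$ for its function $\Psi$. Let $y$ be the output after step $k+1$. We have $|\Psi_{k+1}-\Psi_0|\leqslant8k$, and so
\[
\left|\Psi_{k+1}(\phi)-\frac N2(\phi-\pi)\right|<\frac N4 .
\]
By (\ref{sign}), $|\phi_{N/2}-\pi|\leqslant1/2$ for $E_{k+1}$. If $|y-\pi|>1$, the procedure fails on $E_{k+1}$.

Otherwise $z=e^{iy}$ is far at every step, with $d\geqslant1/2$. Use this point in all remaining steps, with the third choice in (\ref{moves}) if $\Psi_0(y)\geqslant0$, and the second choice if $\Psi_0(y)<0$. Consider the interval $|\phi-y|\leqslant2N^{-2}$. There $\Psi_0(\phi)=\Psi_0(y)+o(1)$ by (\ref{alpha0}), and $h=1+o(1)$ by (\ref{lip}). So each remaining step moves $\Psi$ by at least $1/25$, upwards in the first case and downwards in the second.

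Since $(T-k-1)/25>8k+1$, the function $\Psi_T$ has one strict sign on this interval, apart from finitely many points. By (\ref{sign}), $|\phi_{N/2}-y|>N^{-2}$ for $E_T$. But $E_T$ agrees with every answer, so the procedure fails on $E_T$.
\end{proof}

In particular, for a median singular value and $\varepsilon=n^{-5}$, the least cost with real shifts is $n^{2/3+o(1)}$ for deterministic methods and $n^{1/2+o(1)}$ for randomized methods. With complex shifts it is $O(\log^2n)$. The difficulty does not come from ill-conditioning, since the matrices in Lemma \ref{lem3} satisfy $\sigma_1/\sigma_n\leqslant\sqrt5$.

\section{Numerical examples}
The theorems are asymptotic. The following two small examples only illustrate the difference between real and complex shifts.

\begin{ex}\label{ex1}
Let $A=\mathrm{diag}(10,2,\sqrt3,\sqrt3)$, so that
\[
p(x)=(x-3)^2(x-4)(x-100).
\]
Let $A'$ be a diagonal matrix whose squared singular values are the zeros of
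\[
p(x)+1188x(x-2)=(x-1)(x^3-109x^2+2112x-3600).
\]
\end{ex}
The cubic changes sign on $(1,2)$, $(22,23)$ and $(84,85)$, so $A'$ exists. Both matrices have squared Frobenius norm $110$, determinant $3600$ at the shift $0$, and determinant $196$ at the shift $2$. However,
\[
\sigma_3(A')<\sqrt2<\sigma_4(A).
\]
These data do not tell whether the shift $2$ lies below the whole spectrum or has already passed two zeros.

\begin{ex}\label{ex2}
Let $A$ be as in Example \ref{ex1}, and take $a=0$ and $\tau=1$.
\end{ex}
Two shifts close to $1+i$ give, to any prescribed accuracy,
\[
\im m(1+i)=\sum_\nu\frac1{(\sigma_\nu^2-1)^2+1}=\frac25+\frac1{10}+\frac1{9802}\approx0.5001 .
\]
Each zero in $[0,2]$ would contribute at least $1/2$. So there is at most one such zero, and we obtain
\[
\sigma_3(A)>\sqrt2 .
\]
This bound cannot be deduced from the data of Example \ref{ex1}.

\begin{thebibliography}{9}

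\bibitem{YG} Y.-S. Yu, D.-H. Gu, A note on a lower bound for the smallest singular value, Linear Algebra Appl. 253 (1997) 25--38.

\bibitem{Zou} L. Zou, A lower bound for the smallest singular value, J. Math. Inequal. 6 (2012) 625--629.

\bibitem{LX} M. Lin, M. Xie, On some lower bounds for smallest singular value of matrices, Appl. Math. Lett. 121 (2021) 107411.

\bibitem{Xu} S. Xu, Two new lower bounds for the smallest singular value, arXiv preprint, August 2021.

\bibitem{LV} A. Louis, S. S. Vempala, Accelerated Newton iteration: roots of black box polynomials and matrix eigenvalues, arXiv:1511.03186; conference version in Proc. FOCS 2016.

\bibitem{AOSS} N. Anari, S. Oveis Gharan, A. Saberi, N. Srivastava, Approximating the largest root and applications to interlacing families, in: Proc. SODA 2018; arXiv:1704.03892.

\bibitem{DL} L. M. Delves, J. N. Lyness, A numerical method for locating the zeros of an analytic function, Math. Comp. 21 (1967) 543--560.

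\bibitem{Pan} V. Y. Pan, Polynomial root-finding and algebraic eigenvalue problem, arXiv:1805.12042.

\bibitem{KLS} J. Kahn, N. Linial, A. Samorodnitsky, Inclusion-exclusion: exact and approximate, Combinatorica 16 (1996) 465--477.

\end{thebibliography}
\end{document}
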